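# A Triangular Proof of the Dot Product Dimension Bound for Complete Bipartite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dot product embeddings describe an undirected network by one vector per node. Peysakhovich and Bottou showed that an exact embedding of the complete bipartite network with $n$ nodes per side needs at least $2n-1$ dimensions, while their attract-repel (AR) model needs only two. We prove this bound from one observation: erasing a rank one block of the Gram matrix leaves an invertible triangular matrix. The proof solves no equations and uses no eigenvalues or sign arguments. It also shows that in an exact $k$-dimensional AR representation of this network, all but at most $k+1$ nodes have attract and repel vectors of equal length.

## 1 Introduction

A common way to summarize a network is to give each node a vector, so that dot products reproduce edge weights. The summary is useful when the dimension is much smaller than the number of nodes, so it matters which networks can be compressed in this way.

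Peysakhovich and Bottou (2021) give a very simple network which cannot. Take $n$ green nodes and $n$ purple nodes, and link two nodes exactly when their colors differ. Vectors with dot product 1 on linked pairs and 0 on all other pairs of distinct nodes need at least $2n-1$ dimensions (their Proposition 4). Two dimensions suffice once a coordinate is allowed to repel. This separation is the main theoretical case for their attract-repel (AR) decomposition.

We give a simpler proof of the lower bound, for any positive numbers of green and purple nodes and with no assumption on the lengths of the vectors. The Gram matrix is diagonal apart from two blocks of ones. Erasing one of these blocks changes the rank by at most one, and what remains is triangular with a nonzero diagonal.

We then recover the equality case and the recommender system bound of the same paper. Finally, we apply the argument to exact AR representations of weighted bipartite networks.

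## 2 Related Work

The bound itself is not new. We know of three earlier routes to it.

The closest is the proof of Peysakhovich and Bottou (2021), which starts from the same Gram matrix as ours. It writes out the equations of the nullspace and divides by the unknown diagonal entries, which confines the solutions to a two-parameter family. It then sums the equations to eliminate one parameter. A further substitution decides when the last parameter survives. Our proof of the bound replaces the nullspace calculation by inspection of the matrix.

The second route comes from factor analysis, where the diagonal is also free. Negating the purple vectors produces an irreducible positive semidefinite Gram matrix with nonpositive off-diagonal entries, and such a matrix has nullity at most one. This is one direction of a theorem of Shapiro; see Ning et al. (2015, Theorem 3 and Lemma 4.2). Here the work lies in the nullity lemma. Ning et al. prove it by induction and Schur complements, and it also follows from the Perron-Frobenius theorem. The shortest proof we know, familiar from reflection groups (Humphreys, 1990, Section 2.6), shows that taking absolute values preserves null vectors and then propagates a zero coordinate along the edges of the graph.

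The third route adapts the eigenvalue count of Guttman (1954). The adjacency matrix has exactly one negative eigenvalue. The Gram matrix adds a positive diagonal to it, and so is positive definite on the span of the remaining eigenvectors. This requires the signs of the spectrum and a comparison of quadratic forms.

The last two routes apply to many other networks, and both rely on positivity. Our argument shows that the bound needs only that the diagonal entries are nonzero. Its ingredients are standard. Triangular matrices are a basic certificate of rank in combinatorics (Babai and Frankl, 1992), and splitting a matrix of ones off a Gram matrix is familiar from proofs of Fisher's inequality (Bose, 1949). Our contribution is the step of erasing just one of the two symmetric blocks.

We have not seen this step used for this bound, though an argument this short may have been noticed before. In particular, representations with prescribed inner products have an older literature in graph theory (Parsons and Pisanski, 1989; Alekseev and Lozin, 2001), whose proofs we have not been able to consult.

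## 3 Representations of Symmetric Networks

A network has a finite set of nodes and a real weight $p_{ij}=p_{ji}$ for each pair of distinct nodes. We write $X'$ for the transpose of $X$. Following Peysakhovich and Bottou (2021), we place no constraint on self-edges.

**Definition 1.** Vectors $v_i\in\mathbb{R}^d$ *represent* a network if $v_i\cdot v_j=p_{ij}$ for all $i\neq j$. Matrices $A,R$ with rows $a_i,r_i$ form an *AR representation* if
$$a_i\cdot a_j-r_i\cdot r_j=p_{ij}\qquad\text{for all } i\ne j.$$
The *dimension* of an AR representation is the total number of columns of $A$ and $R$.

A network is *bipartite* if its nodes are colored green and purple so that pairs of the same color have weight 0. We list the green nodes first and write $W$ for the matrix of green-to-purple weights. The complete bipartite network $K_{m,n}$ is the case $W=J$, the $m\times n$ matrix of ones.

The main proof uses three facts about rank:

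1. A product has rank at most that of either factor.
2. A sum has rank at most the sum of the ranks.
3. A triangular matrix with no zero on its diagonal has full rank.

## 4 The Motivating Examples

We begin with the main result. The case $m=n$ is Proposition 4 of Peysakhovich and Bottou (2021).

**Proposition 1.** *Let $m,n\ge1$. Vectors in $\mathbb{R}^d$ which represent $K_{m,n}$ span a space of dimension at least $m+n-1$. In particular, $d\ge m+n-1$.*

All proofs are in the Appendix. The idea here is that the Gram matrix records every edge twice, once above the diagonal and once below. The copies below form a single block of rank one, and they are all that keeps the matrix from being triangular.

The bound is sharp. The original proof also determines when equality holds, and we recover that criterion.

**Proposition 2.** *For all $m,n\geq 1$, the network $K_{m,n}$ can be represented in $\mathbb{R}^{m+n-1}$. A representation with green vectors $u_i$ and purple vectors $w_j$ spans exactly $m+n-1$ dimensions if and only if*
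$$\Big(\sum_i \|u_i\|^{-2}\Big)\Big(\sum_j \|w_j\|^{-2}\Big)=1 .$$

The second example of Peysakhovich and Bottou is a shop which sells sandwiches made from one of $M$ breads and one of $M$ meats. Its purchase matrix $X$ has a row for each of the $M^2$ sandwiches and a column for each of the $2M$ ingredients. An entry is 1 if the sandwich contains the ingredient and 0 otherwise. Their Proposition 5 follows from the main bound, as it does in their paper.

**Proposition 3.** *If $X=UV'$, where $U$ and $V$ have $d$ columns, then $d\ge 2M-1$.*

The AR model escapes the bound of Proposition 1. Peysakhovich and Bottou take $a_i=1/\sqrt2$ and $r_i=\pm1/\sqrt2$, with the sign given by the color. Every node then has $\|a_i\|=\|r_i\|$, so the diagonal of $AA'-RR'$ vanishes. The triangular argument shows that any low dimensional representation must do this at almost every node.

**Proposition 4.** *In a $k$-dimensional AR representation of a bipartite network with weight matrix $W$, at most $k+\operatorname{rank}W$ nodes have $\|a_i\|\neq\|r_i\|$.*

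Peysakhovich and Bottou measure the heterophily of a node by $\|r_i\|/(\|r_i\|+\|a_i\|)$. In an exact $k$-dimensional AR representation of $K_{m,n}$, this score therefore equals $1/2$ for all but at most $k+1$ nodes.

## 5 Conclusion

The complete bipartite network resists exact dot product embedding because its Gram matrix is within rank one of an invertible triangular matrix. A low dimensional AR representation avoids the obstruction by putting zeros on the diagonal.

The argument relies on exact zeros between nodes of the same color. It makes no claim about approximate representations or about models with a nonlinear link function.

## 6 Appendix

### 6.1 Proofs of Main Text Results

**Proof of Proposition 1.** Let $V$ have the vectors as its rows, green first. No row is zero, since each has dot product 1 with another. Hence
$$
VV'=\begin{pmatrix}D_1&J\\ J'&D_2\end{pmatrix},
\qquad\text{so}\qquad
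VV'-\begin{pmatrix}0&0\\ J'&0\end{pmatrix}=\begin{pmatrix}D_1&J\\ 0&D_2\end{pmatrix},
$$
where $D_1,D_2$ are diagonal with nonzero diagonal entries. The matrix subtracted has rank one, and the result is triangular with no zero on its diagonal. Therefore
$$m+n\le \operatorname{rank}(VV')+1\le\operatorname{rank}V+1\le d+1.\qquad\square$$

**Proof of Proposition 2.** Take an $m\times n$ grid. Let $u_i\in\mathbb{R}^{mn}$ be the indicator of row $i$ and $w_j$ the indicator of column $j$. Distinct rows are disjoint, distinct columns are disjoint, and a row meets a column in one cell. So these vectors represent $K_{m,n}$. Since $\sum_i u_i=\sum_j w_j$, they lie in a subspace of dimension $m+n-1$, which we identify isometrically with $\mathbb{R}^{m+n-1}$.

Now take any representation. Let $\alpha,\beta$ be the two sums in the statement and put
$$x=\sum_i \frac{u_i}{\|u_i\|^2},\qquad y=\sum_j \frac{w_j}{\|w_j\|^2}.$$
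Then $\|x\|^2=\alpha>0$, $\|y\|^2=\beta>0$ and $x\cdot y=\alpha\beta$.

The vectors of each color are nonzero and orthogonal. So the whole family is dependent exactly when some $z\ne0$ lies in both the green span and the purple span. Since such a $z$ lies in the purple span, $z\cdot u_i$ does not depend on $i$. Expanding $z$ in the orthogonal basis $(u_i)$ then shows that it is a multiple of $x$. By symmetry it is also a multiple of $y$. Conversely, if $x$ and $y$ are parallel we can take $z=x$.

By the equality case of the Cauchy-Schwarz inequality, the family is thus dependent exactly when $(\alpha\beta)^2=\alpha\beta$, that is, when $\alpha\beta=1$. By Proposition 1, a dependent family spans exactly $m+n-1$ dimensions. $\square$

**Proof of Proposition 3.** The columns of $X$ are the grid vectors above with $m=n=M$, so they represent $K_{M,M}$. By Proposition 1, $2M-1\le\operatorname{rank}X\le d$. $\square$

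**Proof of Proposition 4.** We have
$$
AA'-RR'-\begin{pmatrix}0&0\\ W'&0\end{pmatrix}=\begin{pmatrix}D_1&W\\ 0&D_2\end{pmatrix},
$$
where $D_1,D_2$ are diagonal with entries $\|a_i\|^2-\|r_i\|^2$. The left side has rank at most $k+\operatorname{rank}W$. On the right, the nodes with $\|a_i\|\ne\|r_i\|$ index a triangular principal submatrix with no zero on its diagonal. So the rank is at least the number of these nodes. $\square$

### 6.2 The Nuclear Norm Characterization

Peysakhovich and Bottou compute AR representations by way of the nuclear norm $\|\cdot\|_*$ (their Proposition 2), citing a factorization lemma of Mazumder et al. (2010). For completeness we give a direct proof. It is the standard argument specialized to symmetric matrices, and we claim no novelty for it. We use squared Frobenius norms, as their proof and their revised paper do; their original Definition 1 is printed without the squares.

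**Proposition 5.** *Suppose $A,R$ minimize $\|A\|_F^2+\|R\|_F^2$ over AR representations of a network, of all dimensions. Then $G=AA'-RR'$ has the least nuclear norm among real matrices with off-diagonal entries $p_{ij}$.*

**Proof.** Any such matrix $Y$ is symmetric. Write $Y=\sum_t\lambda_t y_ty_t'$ with the $y_t$ orthonormal. Make $\sqrt{|\lambda_t|}\,y_t$ a column of $B$ if $\lambda_t\geq0$, and of $S$ otherwise. Then $Y=BB'-SS'$, so $B,S$ form an AR representation, and $\|B\|_F^2+\|S\|_F^2=\|Y\|_*$. For an orthonormal eigenbasis $(q_t)$ of $G$, the triangle inequality and minimality give
$$
\|G\|_*=\sum_t\Big|\,\|A'q_t\|^2-\|R'q_t\|^2\Big|\le\|A\|_F^2+\|R\|_F^2\le\|Y\|_*.\qquad\square
$$
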